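# Auditing Label Privacy with Natural Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observational audits bound the privacy loss of a model from below without touching its training pipeline. Existing audits of label privacy compare the training labels with a proxy distribution, and their validity depends on knowing the proxy's error. We show that a logged randomized experiment, such as an A/B test, can replace the proxy, provided each user's assignment reaches the learner only through that user's labels. We give a one-run audit of $(\epsilon,\delta)$-Label DP that is then valid for every dataset, learner and attack. It does not need to know which labels the experiment changed.

For binary labels and symmetric per-record mechanisms, we determine the exact limit of such audits. With enough records, any experiment that shifts the label rate recovers $\epsilon$ up to an additive constant set by the two label rates, and recovers the parameter of the Gaussian mechanism exactly. If the experiment is known never to lower a label, randomized response is audited without loss, and for balanced labels our sample size is optimal up to a constant factor. For pure DP and finite alphabets, we also characterize count-based audits with arbitrary side information. Without side information, any audit that detects randomized response on every large subpopulation must contain a proxy.

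## 1 Introduction

A differential privacy (DP) audit turns a successful attack into a lower bound on a privacy parameter. Most audits randomize the training data themselves, which is costly in production. Kalemaj et al. (2025) avoid this cost for Label DP. They train on the data as given, draw counterfactual labels from a proxy, and ask an attacker to tell real labels from counterfactual ones. Their guarantee requires a bound $\tau$ on the total variation distance between the proxy and the true label distribution. This distance is hard to estimate, and in practice they recommend taking $\tau=0$ when the proxy is the best available model.

The obstacle is real. Suppose a model stores every training label. If the labels are fair coins, the learner has no privacy. If they are values of a random-looking function known to the learner, it can produce the same model without reading a label, and it is perfectly Label DP. The data and the model look the same in both cases. An auditor needs some evidence that the labels could have been different.

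Production systems often hold such evidence. Users are randomly assigned to variants of a page, a price or a reminder, and the assignments are logged. A variant changes whether a few users click or buy. When the assignment is not a model input, it is an *instrument* for the label. The users whose labels it changed are canaries that nobody had to insert, although nobody knows who they are.

**Our approach and key contributions.** The obvious use of an instrument is to have the attacker guess the assignment. This is valid but weak. If the experiment moves a click rate from $3\%$ to $3.3\%$, it certifies at most $\epsilon=\log 1.1$, even when the model stores every label.

We instead score each guess with the assignment and the label together. Correct guesses on users who ignore the experiment then cancel in expectation, however predictable their labels are. In the same example, $10^7$ records certify $\epsilon\ge5.6$ at $95\%$ confidence. We state the results below in terms of the label rates $p_0<p_1$ of the two arms and $\kappa=p_1-p_0$.

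In this work we:

- Give a finite-sample, one-run audit that assumes only a valid instrument (Theorem 5). It needs no proxy and no model of the labels, and the output may depend on all labels jointly.
- Find the exact limit for binary labels and symmetric per-record mechanisms with privacy level $\epsilon_0$ (Theorem 7). The claim $\epsilon$ can be refuted if and only if
$$e^{\epsilon_0}>e^{\epsilon}+\frac{\min(p_0,1-p_1)}{\kappa}\,(e^{\epsilon}-e^{-\epsilon}).$$
- Show that an experiment known to be monotone matches an interventional audit of the responsive users, for every learner, up to a square-root error term (Theorem 6). For randomized response with balanced labels, we find the optimal sample size (Theorem 9).
- Characterize count-based audits of pure DP under any finite side information (Theorem 11), and show that a proxy is necessary for detecting subpopulation leaks when there is none (Theorem 12).

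## 2 Background and prior work

One-run auditing is due to Steinke et al. (2023) and was extended to $f$-DP by Mahloujifar et al. (2025). Malek et al. (2021) audit Label DP with mislabeled canaries. In these works the auditor chooses the secret values. Zhang et al. (2025) explain why attacks without such randomization do not prove leakage. The two-world example above is in the spirit of the hardness result of Shah and Peters (2020).

Observational audits replace randomization with knowledge of the secret's distribution. Kalemaj et al. (2025) use a proxy for the labels, and Kazmi et al. (2024) use a generator of whole records. Cebere et al. (2026) correct membership audits for distribution shift, assuming overlap and exact or conservative propensity scores. Tang et al. (2026) apply these corrections to foundation models with estimated scores. Rossi et al. (2026) use identifiers, such as hashes, whose distribution is known. Our audit needs neither the distribution of the secret nor overlap. It needs the distribution of a coin that sometimes influences the secret.

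Several of our tools are classical. Cancelling unresponsive units under monotonicity is due to Imbens and Angrist (1994), and Abadie (2003) expresses it through signed weights. Sharp bounds without monotonicity come from the response types of Balke and Pearl (1997). Our treatment of biased coins follows Rosenbaum (2002). We reveal records one at a time as in Steinke et al., and we test by betting (Ramdas et al., 2023).

Theorem 11 uses the reverse information projection (Grünwald et al., 2024). Theorem 12 uses a hybrid and minimax argument, related to those of Impagliazzo (1995) and to the reductions from refutation to learning of Vadhan (2017) and Kothari and Livni (2018). To our knowledge, the DP inequalities for an instrument, their sharpness and the resulting one-run audits are new.

## 3 Preliminaries

Throughout, $r=e^\epsilon$, the significance level is $\gamma\in(0,1)$, and $L=\log(1/\gamma)$. We write $u^+$ and $u^-$ for the positive and negative parts of $u$. Randomized response at level $\epsilon_0$ flips each binary label independently with probability $1/(1+e^{\epsilon_0})$.

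**Definition 1 (Label DP).** A mechanism $M$ is $(\epsilon,\delta)$-Label DP if $\Pr[M(D)\in E]\le r\Pr[M(D')\in E]+\delta$ for every event $E$ and all datasets $D,D'$ that differ in one label. We omit $\delta$ when it is zero.

The two-sided simulation-based definition with parameters $(\epsilon,\delta)$ implies Definition 1 with parameters $(2\epsilon,(1+r)\delta)$. A rejection of the latter therefore refutes every simulator at once.

A *population* has $n$ units. Unit $i$ has $m$ records with features $x_i$, and two potential label vectors $y_i(0)$ and $y_i(1)$. The pair $(y_i(0),y_i(1))$ is its *type*. The population is arbitrary and is unknown to the auditor, apart from the features. Random populations are covered by conditioning.

**Definition 2 (Instrument).** Coins $Z_1,\dots,Z_n$ are an instrument if:

1. They are independent fair bits, independent of the population and of the randomness of $M$.
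2. $M$ receives the features and the labels $Y_i=y_i(Z_i)$, and nothing else that depends on the coins.

Unless stated otherwise, $m=1$ and labels are binary. Type $(0,1)$ is a *complier*, type $(1,0)$ is a *defier*, and the other two types are *unresponsive*. A population is *monotone* if $y_i(0)\le y_i(1)$ coordinatewise for all $i$.

**Definition 3 (Sound audit).** An audit is a test of the features, coins, labels and model. It is *sound* for $\epsilon$ if it rejects with probability at most $\gamma$ for every population and every $\epsilon$-Label DP mechanism. It is *monotone-sound* if this holds for every monotone population.

## 4 Instrumental versus proxy-based privacy games

A proxy-based game samples its secret bits after training. Our game reads them from the experiment log. Both are observational in the sense of Kalemaj et al., since the training set is taken as given.

**Definition 4 (Safe bet).** A bet is a function $\xi(z,y)\in[-1,1]$ of a unit's coin and labels. It is safe for a type $(y_0,y_1)$ at Hamming distance $d$ if
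$$\xi(0,y_0)+r^d\,\xi(1,y_1)\le0\qquad\text{and}\qquad r^d\,\xi(0,y_0)+\xi(1,y_1)\le0 .$$

> **Algorithm 1: Instrumental label inference in one run**
>
> **Input:** model $\theta=M(D)$, features, logged pairs $(Z_i,Y_i)$, stake $\beta\in(0,1]$.
>
> 1. Set $W_0=1$.
> 2. For $i=1,\dots,n$, the attacker chooses a bet $\xi_i$ from $\theta$, all features, and the pairs $(Z_j,Y_j)$ with $j<i$. Then set $W_i=W_{i-1}\,(1+\beta\,\xi_i(Z_i,Y_i))$.
> 3. Reject if some $W_i\ge1/\gamma$.

**Theorem 5 (Soundness).** *Suppose the coins are an instrument and each bet is safe for its unit's type. If $M$ is $(\epsilon,\delta)$-Label DP, then Algorithm 1 rejects with probability at most*
$$\gamma+\beta N\delta e^{-\epsilon},$$
*where $N\le nm$ is the number of labels on which the two potential datasets differ.*

**Turning guesses into bets.** An attacker who guesses $Y_i=1$ uses the bet $\xi^1$ below. One who guesses $Y_i=0$ uses $\xi^0(z,y)=\xi^1(1-z,1-y)$. Abstention is the zero bet.

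| $\xi^1(z,y)$ | $y=0$ | $y=1$ |
|---|---|---|
| $z=0$ | $-1$ | $-1/r$ |
| $z=1$ | $c$ | $1/r$ |

The *free* bets take $c=r^{-2}$, and the *monotone* bets take $c=1$. Substitution in Definition 4 shows that free bets are safe for all four types, and monotone bets are safe for all types except defiers. Free bets thus give a sound audit with no assumption on the labels.

**Using the game in practice.** To obtain a lower confidence bound, test a grid of $\epsilon$ values in increasing order and stop at the first one not rejected. A union bound over several stakes removes the need to tune $\beta$. The free bet $\xi^1$ stays safe for multi-class labels if "1" denotes one class and "0" any other. Reading $Y_i$ as the inclusion of record $i$ gives an audit of add/remove DP.

Monotonicity need only hold on average. Suppose the labels are independent given the features and coins, and each $\Pr[Y_i=1]$ depends only on the features and $Z_i$ and is nondecreasing in $Z_i$. Generating $y_i(0)$ and $y_i(1)$ from one uniform variable then gives a monotone population.

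**Accounting for imperfect coins.** The features may partly reveal the assignment. Suppose that, given the population, the coins are independent with odds in $[1/\Gamma,\Gamma]$. Theorem 5 still holds if every positive payoff is divided by $\Gamma$. Appendix A proves this version.

## 5 Auditing Label DP with an instrument

### 5.1 Arbitrary learners

**Theorem 6 (Comparison with an interventional audit).** *Suppose the coins are an instrument. Take any mechanism and any attacker that makes at most $c'$ guesses, where $c'\ge4L$, and set $\beta=\sqrt{L/c'}$. Let $c_+$ be the number of correct guesses on compliers minus the number on defiers. Define $c_-$ in one of two ways:*

- *with monotone bets on a monotone population, the number of wrong guesses on compliers;*
- *with free bets, the number of all wrong guesses.*

*The probability that $e^{-\epsilon}c_+-c_-\ge4\sqrt{c'L}$ and Algorithm 1 fails to reject is at most $\gamma$.*

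In the monotone case, $e^{-\epsilon}c_+>c_-$ says that the accuracy on compliers exceeds $e^\epsilon/(1+e^\epsilon)$. This is the threshold of the interventional audit of Steinke et al. with the compliers as canaries. Algorithm 1 attains it up to $O(\sqrt{c'L})$ guesses without identifying any complier.

### 5.2 The exact limit without monotonicity

In a *product instance*, types are i.i.d., features are identifiers, and the mechanism independently releases $A_i$ with density $K_{Y_i}$. Write
$$p_z=\Pr[Y_i=1\mid Z_i=z],\qquad \kappa=p_1-p_0,\qquad b=\min(p_0,1-p_1).$$
The channel is *symmetric* if a measure-preserving involution of its outputs swaps $K_0$ and $K_1$. Randomized response, Laplace noise and Gaussian noise are examples. Its privacy level is $\epsilon_0=\operatorname{ess\,sup}\log(K_1/K_0)$.

**Theorem 7 (Exact limit).** *Consider a product instance with $\kappa>0$ and a symmetric channel with $\epsilon_0\in(0,\infty]$. Let*
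$$\Lambda=r+\frac b\kappa\Big(r-\frac1r\Big),\qquad H=\int(K_1-\Lambda K_0)^+ .$$

*(a) If $e^{\epsilon_0}>\Lambda$, then $H>0$. For $n\ge128Lr^2/(\kappa H)^2$, Algorithm 1 with free bets and a suitable stake rejects with probability at least $1-\gamma$. On every population, the same game rejects any $(\epsilon,\delta)$-Label DP mechanism with probability at most $2\gamma$, provided $\delta\le\gamma\kappa H/(8L)$.*

*(b) If $e^{\epsilon_0}\le\Lambda$, no audit that is sound for $\epsilon$ rejects with probability above $\gamma$, for any $n$.*

Since $\Lambda=1$ at $\epsilon=0$, every such leak is detected by every experiment with $\kappa>0$. Since $\Lambda\le(1+b/\kappa)r$, the certified level falls short of $\epsilon_0$ by at most $\log(1+b/\kappa)$. An experiment that doubles the label rate loses at most $\log2$, however rare the label is. If $b=0$, nothing is lost.

For a model that releases its labels exactly, the proof gives the sharper sufficient condition
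$$n\ge32L\Big(\frac{p_0+p_1}{\kappa^2}+\frac{e^\epsilon}{\kappa}\Big).\tag{1}$$
The example in the introduction is (1) with $\gamma=0.05$.

A bounded shift in $\epsilon$ does not affect the parameter of Gaussian DP (Dong et al., 2022), which is determined by the tail of the privacy loss.

**Corollary 8 (Gaussian noise).** *Consider a product instance with $\kappa>0$ and $A_i\sim\mathcal N(\mu_0Y_i,1)$. For every $\mu\in(0,\mu_0)$ and all large $n$, a game with free bets rejects with probability at least $1-\gamma$. On every population, it rejects any $\mu$-Gaussian Label DP mechanism with probability at most $2\gamma$.*

### 5.3 Monotone experiments and randomized response

**Theorem 9 (Optimal sample size).** *Consider a monotone product instance with $\kappa>0$ and randomized response at level $\epsilon_0\le\infty$. For $0\le\epsilon<\epsilon_0$, put*
$$\rho_0=\frac1{1+e^{\epsilon_0}},\qquad t=\frac1{1+e^{\epsilon}}-\rho_0,\qquad \Psi=\frac{\rho_0+\kappa t+t^2}{\kappa^2t^2}.$$
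*If $n\ge128L\Psi$, Algorithm 1 with monotone bets and a suitable stake rejects with probability at least $1-\gamma$. If $p_0+p_1=1$ and $\gamma\le1/16$, every monotone-sound audit with this power needs $n\ge L\Psi/10$.*

A monotone experiment therefore recovers $\epsilon_0$ exactly in the limit, however weak it is. For balanced labels and $n$ above a constant multiple of $L/\kappa^2$, solving for $t$ shows that the best certifiable level is, up to an additive constant,
$$\min\Big\{\epsilon_0,\ \ \frac{\epsilon_0}2+\frac12\log\frac{\kappa^2n}L,\ \ \log\frac{\kappa n}L\Big\}.$$
The last term is the usual ceiling for an audit with $\kappa n$ planted canaries.

### 5.4 Users with several records

One coin may change several labels. Group privacy might seem to force a loss of a factor $m$ in $\epsilon$. Under monotonicity, the cost falls on the sample size instead.

**Proposition 10.** *Let units be i.i.d. and monotone, with $m$ binary labels each and $\Pr[y_i(0)\ne y_i(1)]=\kappa>0$. Apply randomized response at level $\epsilon_0<\infty$ to every label, and fix $\epsilon<\epsilon_0$. A monotone-sound game rejects $\epsilon$ with probability at least $1-\gamma$ using $e^{O(m)}$ units, with constants depending on $\epsilon,\epsilon_0,\kappa,\gamma$. If every label equals its unit's coin, any monotone-sound audit with this power needs $n\ge(1-2\gamma)e^{\epsilon m/2}$.*

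## 6 Other side information, and none

**An optimal audit for any side information.** An auditor may hold a multi-arm assignment, a second annotation, or another signal that the learner did not see. Let $\mathcal S,\mathcal Y,\mathcal A$ be finite sets of signals, labels and attack outputs, and let $k=|\mathcal S||\mathcal Y||\mathcal A|$. The auditor knows a nonempty compact set $\mathcal P$ of distributions on $\mathcal S\times\mathcal Y$.

In a *null world*, the pairs $(S_i,Y_i)$ are independent with arbitrary laws $P_i\in\mathcal P$, and $(A_1,\dots,A_n)$ is any $\epsilon$-DP function of the labels. For an instrument, $\mathcal P$ has one element per allowed type. Let $\widehat Q$ be the empirical distribution of the triples $(S_i,Y_i,A_i)$.

Let $\mathcal C$ be the cone of $f:\mathcal Y\to[0,\infty)$ with $f(y)\le rf(y')$ for all $y,y'$. A *subchannel* $K$ has $K(a\mid\cdot)\in\mathcal C$ for all $a$, and $\sum_aK(a\mid y)\le1$ for all $y$. Let $\mathcal R$ be the convex hull of the measures $P(s,y)K(a\mid y)$ over $P\in\mathcal P$ and subchannels $K$. Define
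$$I(Q)=\min_{R\in\mathcal R}\sum Q\log(Q/R).$$

**Theorem 11 (Arbitrary side information).** *For every empirical distribution $Q$ of $n$ triples,*
$$\tfrac12(n+1)^{-k}e^{-nI(Q)}\ \le\ \sup_{\text{null worlds}}\Pr[\widehat Q=Q]\ \le\ e^{-nI(Q)} .$$
*Hence rejecting when $nI(\widehat Q)\ge L+k\log(n+1)$ has level $\gamma$. No deterministic level-$\gamma$ test of $\widehat Q$ rejects when $nI(\widehat Q)<L-k\log(n+1)-\log2$.*

The proof constructs an imputation-based simulator for each record. The simulator depends on the unknown $P_i$, but the auditor never has to run it.

**Without side information, a proxy is necessary.** Let records be i.i.d. on $\{0,1\}^\ell\times\{0,1\}$, with $\eta(x)=\Pr[Y=1\mid x]$. Fix $\epsilon_0\in(0,\infty)$ and $\alpha\in(0,1]$. For $\phi:\{0,1\}^\ell\to[0,1]$, the mechanism $M_\phi$ treats records independently. It releases a randomized response at level $\epsilon_0$ with probability $\phi(x_i)$, and a fair bit otherwise.

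**Theorem 12 (Audits contain proxies).** *Let $T$ be a randomized circuit of size $s$ that reads $n$ records and their released bits. Suppose it rejects with probability at most $1/3$ for every mechanism that ignores the labels, and at least $2/3$ for every $M_\phi$ with $\mathbb E\phi(x)\ge\alpha$. Then some circuit of size $O(sn^2\ell)$ computes a function $q$ such that*
$$|\operatorname{logit}q(x)-\operatorname{logit}\eta(x)|<\epsilon_0$$
*outside a set of probability less than $\alpha$.*

In contrast, suppose an instrument raises the label probability by at least $\kappa$ at every $x$. At $\epsilon=0$, guessing the released bit has expected payoff at least $\alpha\kappa\tanh(\epsilon_0/2)$ under each such $M_\phi$. By Lemma 13 below, Algorithm 1 detects all these leaks with a sample size that does not depend on the complexity of $\eta$.

## 7 Discussion

An instrument replaces an assumption about the label distribution with a condition on data flow, which can be checked by inspecting how assignments are generated and used. The condition fails if a variant changes other users' labels. It must be relaxed through $\Gamma$ if the variant shows in the features.

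The audit measures leakage on responsive users, who may not be the most exposed ones. Our exact thresholds concern per-record mechanisms, and Corollary 8 may require very large samples. For trained models, power depends on the attack, as Theorem 6 describes. We have not evaluated the method on production data.

## Appendix A. Soundness and power of the game

**Proof of Theorem 5.** We allow coin odds in $[1/\Gamma,\Gamma]$, with positive payoffs divided by $\Gamma$. Fix the population and the attacker's random bits, and freeze the wealth once it reaches $1/\gamma$.

Fix $i$ and condition on $Z_1,\dots,Z_{i-1}$. Let $d$ be the distance between $y_i(0)$ and $y_i(1)$, and let $\mathbb E_z$ denote expectation over $\theta$ given $Z_i=z$. For each value of the later coins, the two possible datasets differ in $d$ labels. Group privacy, averaged over the later coins, gives
$$\mathbb E_zh\le r^d\,\mathbb E_{1-z}h+\|h\|_\infty\,\delta\sum_{j=0}^{d-1}r^j\tag{2}$$
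for every bounded nonnegative function $h$ of $\theta$.

Under this conditioning, $W_{i-1}$ and $\xi_i$ are functions of $\theta$. Put $u_z=\beta W_{i-1}\xi_i(z,y_i(z))$ if the wealth is not frozen, and $u_z=0$ otherwise. Then $|u_z|\le\beta/\gamma$. Safety gives $r^du_z^+\le u_{1-z}^-$, and in particular $u_z^+\le r^{-d}\beta/\gamma$. Applying (2) to $u_z^+$ yields
$$\mathbb E_zu_z^+\le\mathbb E_{1-z}u_{1-z}^-+\frac{\beta d\delta}{r\gamma}.$$

Let $\pi_z=\Pr[Z_i=z]$, so that $\pi_z/\Gamma\le\pi_{1-z}$. The expected change in wealth is
$$\sum_z\pi_z\Big(\frac{\mathbb E_zu_z^+}{\Gamma}-\mathbb E_zu_z^-\Big)\le\sum_z\pi_{1-z}\big(\mathbb E_zu_z^+-\mathbb E_{1-z}u_{1-z}^-\big)\le\frac{\beta d\delta}{r\gamma}.$$
Summing over $i$ gives $\mathbb EW_n\le1+\beta N\delta/(r\gamma)$. The wealth is nonnegative, so Markov's inequality finishes the proof. ∎

**Proof of Theorem 6.** Call a guess *neutral* if its unit is unresponsive and the guess either is correct or uses a monotone bet. By the table, its payoff is $(2Z_i-1)w_i$, where $|w_i|\le1$ is determined before $Z_i$ is revealed. Let $S$ be the total payoff of the neutral guesses.

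Condition on the population, on $\theta$, and on the coins of compliers and defiers. The other coins remain independent and fair, because the dataset does not depend on them. Applying $\cosh u\le e^{u^2/2}$ one coin at a time gives $\mathbb E\exp(-\beta S-\beta^2c'/2)\le1$. With probability at least $1-\gamma$, therefore, $\beta S\ge-L-\beta^2c'/2$.

A correct guess pays $1/r$ on a complier and $-1/r$ on a defier. Every other non-neutral guess is counted in $c_-$ and pays at least $-1$. Since $\beta\le1/2$ and $\log(1+u)\ge u-u^2$ for $u\ge-1/2$,
$$\log W_n\ge\beta(c_+/r-c_-)-L-\tfrac32\beta^2c'.$$
If $c_+/r-c_-\ge4\sqrt{c'L}$, the right side is at least $3L/2$. ∎

**Lemma 13.** *Suppose the payoffs are i.i.d., with mean at least $g>0$ and second moment at most $v$. If $n\ge16L(v+g)/g^2$, then Algorithm 1 with $\beta=4L/(ng)$ rejects with probability at least $1-\gamma$. In particular, $n\ge32L/g^2$ suffices.*

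*Proof.* The hypothesis gives $\beta\le\min\{1/4,\ g/(4v)\}$. For $u\ge-1/2$ we have $1/(1+u)\le1-u+2u^2$. Hence
$$\mathbb EW_n^{-1}\le(1-\beta g+2\beta^2v)^n\le e^{-n\beta g/2}=\gamma^2,$$
and $\Pr[W_n<1/\gamma]\le\gamma$ by Markov's inequality. The last claim follows by taking $v=1$, since $g\le1$. ∎

## Appendix B. The exact limit

**Proof of Theorem 7(a).** Exchanging $0$ and $1$ in both coins and labels preserves $\kappa$ and swaps $p_0$ with $1-p_1$. By symmetry of the channel, we may assume $b=1-p_1$.

Guess $1$ on $E=\{K_1>\Lambda K_0\}$ and abstain elsewhere. Writing $K_y(E)$ for the probability of $E$ under label $y$, the mean payoff is
$$\frac12\Big[\frac{(p_1-p_0)K_1(E)}{r}+\Big(\frac{1-p_1}{r^2}-(1-p_0)\Big)K_0(E)\Big]=\frac\kappa{2r}\big[K_1(E)-\Lambda K_0(E)\big]=\frac{\kappa H}{2r}.$$
This is positive when $e^{\epsilon_0}>\Lambda$, and Lemma 13 gives the power claim. With the stake from that lemma, the additive term in Theorem 5 is at most $n\beta\delta/r=8L\delta/(\kappa H)\le\gamma$.

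If labels are released exactly, guess $1$ whenever $A_i=1$. Then $g=\kappa/(2r)$ and $v=(p_0+p_1)/(2r^2)$, and Lemma 13 gives (1). ∎

**Proof of Theorem 7(b).** We construct a private world with the same observable distribution. The hypothesis forces $r>1$. For $y\in\{0,1\}$, define
$$h_y=\frac{\kappa\,(K_y-rK_{1-y})^+}{r-1/r},\qquad B_y=h_{1-y}+\frac{h_y}r,\qquad C_y=\kappa K_y+B_y,$$
$$U_0=(1-p_1)K_0-B_0,\qquad U_1=p_0K_1-B_1 .$$

Since $K_y\le\Lambda K_{1-y}$ almost everywhere, we have $h_y\le bK_{1-y}$. At most one of $h_0,h_1$ is positive at any output, and $K_{1-y}<K_y$ wherever $h_y>0$. Thus $B_y\le bK_y$, so $U_0$ and $U_1$ are nonnegative.

By symmetry, $B_0$ and $B_1$ have the same mass, and hence so do $C_0$ and $C_1$. Clearly $B_y\le rB_{1-y}$. Wherever $h_y>0$,
$$C_y-rC_{1-y}=\kappa(K_y-rK_{1-y})-(r-1/r)h_y=0 .$$
Where both $h_0$ and $h_1$ vanish, $C_y=\kappa K_y\le rC_{1-y}$. So $C_y\le rC_{1-y}$ everywhere.

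Draw types independently. Give compliers, defiers, type $(0,0)$ and type $(1,1)$ probabilities equal to the masses of $C_0,B_0,U_0,U_1$. These masses sum to one. Given the types, define a mechanism that treats units independently and samples from a normalized density:

- $C_y$ on a complier with input label $y$;
- $B_y$ on a defier with input label $y$;
- $U_j$ on a unit of type $(j,j)$, ignoring its input.

For each draw of types, this mechanism is $\epsilon$-Label DP. Averaged over types, the joint densities of label and output are:

| | $Y=0$ | $Y=1$ |
|---|---|---|
| given $Z=0$ | $U_0+C_0=(1-p_0)K_0$ | $U_1+B_1=p_0K_1$ |
| given $Z=1$ | $U_0+B_0=(1-p_1)K_0$ | $U_1+C_1=p_1K_1$ |

These are the densities of the product instance. A sound audit rejects with probability at most $\gamma$ for every draw of types, and therefore also on the product instance. ∎

**Proof of Corollary 8.** A $\mu$-Gaussian DP mechanism is $(\epsilon,\delta_\mu(\epsilon))$-DP for every $\epsilon\ge0$ (Dong et al., 2022), where
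$$\delta_\mu(\epsilon)=\mathbb E(1-e^{\epsilon-G})^+,\qquad G\sim\mathcal N(\mu^2/2,\mu^2).$$
This quantity lies between $(1-e^{-1})\Pr[G>\epsilon+1]$ and $\Pr[G>\epsilon]$. Hence $\log\delta_\mu(\epsilon)\sim-\epsilon^2/(2\mu^2)$ as $\epsilon\to\infty$.

For the given channel, $H=\delta_{\mu_0}(\log\Lambda)\ge\delta_{\mu_0}(\epsilon+\log(1+b/\kappa))$. Since $\mu<\mu_0$, it follows that $\delta_\mu(\epsilon)/H\to0$. Fix $\epsilon$ with $\delta_\mu(\epsilon)\le\gamma\kappa H/(8L)$ and apply Theorem 7(a). ∎

## Appendix C. Auditing randomized response

**Proof of Theorem 9.** Let $\rho=\rho_0+t=1/(1+r)$ and $V=(2Z-1)(2Y-1)$, so that $\mathbb EV=\kappa$. Let $F$ indicate that the released label is wrong.

*Upper bound.* Guess the released label. The monotone bet pays $V/r$ if $F=0$ and $-V$ if $F=1$. Since $1/r=\rho/(1-\rho)$ and $F$ is independent of $V$, the mean payoff is $\kappa t/(1-\rho)\ge\kappa t$. Its second moment is at most
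$$\rho_0+r^{-2}\le\rho_0+4\rho^2\le5\rho_0+8t^2.$$
Lemma 13 with $g=\kappa t$ gives the claim.

*Lower bound.* The Bretagnolle–Huber inequality (Tsybakov, 2009) says that the two errors of any test between $Q^{n}$ and $R^{n}$ sum to at least $\frac12e^{-n\,\mathrm{KL}(Q\|R)}$. Let $Q$ be the law of one observed record, and let $R$ be its law in a private monotone world with i.i.d. types. Then
$$n\,\mathrm{KL}(Q\|R)\ge\log\frac1{4\gamma}\ge\frac L2.$$

We use two such worlds. In both, the mechanism knows the types. On an unresponsive unit it ignores the input and releases that unit's fixed label, flipped with probability $\rho_0$. In both worlds and under $Q$, the label $Y$ is uniform and independent of $(V,F)$, so it suffices to compare the laws of $(V,F)$.

In the first world, types are distributed as in the true instance, and compliers receive randomized response at level $\epsilon$. Relative to $Q$, this moves mass $\kappa t$ from $(V,F)=(1,0)$ to $(1,1)$. Also $R(1,0)\ge R(1,1)\ge\rho_0/2+\kappa t$. Therefore
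$$\mathrm{KL}(Q\|R)\le\chi^2(Q\|R)\le\frac{4\kappa^2t^2}{\rho_0+\kappa t}.$$

In the second world, each unit is $(0,0)$ or $(1,1)$ with equal probability. Only the law of $V$ changes, and $\mathrm{KL}(Q\|R)\le\kappa^2$. Combining the two bounds,
$$n\ge\frac L2\max\Big\{\frac{\rho_0+\kappa t}{4\kappa^2t^2},\ \frac1{\kappa^2}\Big\}\ge\frac{L\Psi}{10}.\qquad∎$$

**Proof of Proposition 10.** Let $|y|$ count the ones in $y$, and let $\rho_0=1/(1+e^{\epsilon_0})$. The bet $\xi(z,y)=(2z-1)r^{-|y|}$ is safe for monotone types, because their distance is $|y_1|-|y_0|$. Place it when all $m$ released labels are $1$, which has probability $\rho_0^me^{\epsilon_0|y|}$ given $y$. The mean payoff is
$$\frac{\rho_0^m}2\,\mathbb E\big[e^{(\epsilon_0-\epsilon)|y(1)|}-e^{(\epsilon_0-\epsilon)|y(0)|}\big]\ge\frac{\kappa\rho_0^m}2\,(e^{\epsilon_0-\epsilon}-1),$$
and Lemma 13 applies.

For the lower bound, consider the following mechanism. For each unit it draws a bit with log-odds $\epsilon(|Y_i|-m/2)$, and applies randomized response to $m$ copies of that bit. It is $\epsilon$-Label DP. When all labels equal the coin, the bit differs from the coin with probability at most $e^{-\epsilon m/2}$. The two worlds are then within total variation distance $ne^{-\epsilon m/2}$, which must be at least $1-2\gamma$. ∎

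## Appendix D. Side information and proxies

**Proof of Theorem 11.** The set $\mathcal R$ is compact and convex. Suppose first that $I(Q)=\infty$. By convexity, all members of $\mathcal R$ vanish on a common cell $(s,y,a)$ in the support of $Q$. Taking $K$ uniform shows that $P(s,y)=0$ for every $P\in\mathcal P$, so both bounds hold. Otherwise, let $R^*$ attain the minimum.

*Upper bound.* Put $\varphi=Q/R^*$ on the support of $Q$, and $\varphi=0$ elsewhere. First-order optimality gives $\sum R\varphi\le1$ for all $R\in\mathcal R$. Define
$$g_{i,a}(y)=\sum_sP_i(s,y)\,\varphi(s,y,a).$$
The linear program that maximizes $\sum_a\langle g_{i,a},K(a\mid\cdot)\rangle$ over subchannels has value at most $1$. By duality there is $\lambda_i\ge0$, of total mass at most $1$, with
$$\langle g_{i,a},f\rangle\le\langle\lambda_i,f\rangle\qquad\text{for all }a\in\mathcal A,\ f\in\mathcal C.\tag{3}$$
Increasing $\lambda_i$ preserves (3), so take it to be a probability distribution.

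Let $M(\mathbf a\mid\mathbf y)$ be the law of the outputs. As a function of any one label it lies in $\mathcal C$, and so does any nonnegative combination over the other labels. Applying (3) one coordinate at a time gives
$$\mathbb E\prod_i\varphi(S_i,Y_i,A_i)=\sum_{\mathbf a,\mathbf y}M(\mathbf a\mid\mathbf y)\prod_ig_{i,a_i}(y_i)\le\sum_{\mathbf a,\mathbf y}M(\mathbf a\mid\mathbf y)\prod_i\lambda_i(y_i)=1 .$$
On the event $\widehat Q=Q$, the product equals $e^{nI(Q)}$. Markov's inequality gives the upper bound.

*Lower bound.* Write $R^*$ as a finite mixture of measures $P^jK^j$. Draw indices $j_1,\dots,j_n$ independently from the mixing weights, and set $P_i=P^{j_i}$. Let the mechanism output $\mathbf a$ with probability $\frac12\prod_iK^{j_i}(a_i\mid y_i)$. With the remaining probability $1-u(\mathbf y)/2$, let it output a fixed vector.

For neighboring inputs, the values $u,u'$ lie in $[0,1]$ and satisfy $u\ge u'/r$. Hence
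$$\frac{2-u}{2-u'}\le\frac{2-u'/r}{2-u'}\le2-\frac1r\le r,$$
so the mechanism is $\epsilon$-DP.

Averaged over the indices, the law of the triples dominates $\frac12(R^*)^{n}$. At least $(n+1)^{-k}\exp(-n\sum Q\log Q)$ sequences have empirical distribution $Q$ (Cover and Thomas, 2006, Section 11.1). So some choice of indices satisfies the lower bound.

The two statements about tests follow from these bounds, since there are at most $(n+1)^k$ empirical distributions. ∎

**Proof of Theorem 12.** Let $Q_\phi$ be the law of one triple $(x,y,a)$ under $M_\phi$. Let $R_h$ be its law when $a\sim\mathrm{Bernoulli}(h(x))$ independently of the label. The families $\{Q_\phi:\mathbb E\phi\ge\alpha\}$ and $\{R_h\}$ are compact and convex.

For each pair $(\phi,h)$, a hybrid argument fixes the random bits of $T$ and all but one of its triples, leaving a circuit $\psi$ with $\mathbb E_{Q_\phi}\psi-\mathbb E_{R_h}\psi\ge1/(3n)$. By the minimax theorem, one mixture of these finitely many circuits achieves this gap for all pairs.

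By Hoeffding's inequality and a union bound over the $2^{\ell+2}$ inputs, an average of $O(n^2\ell)$ of the circuits is uniformly within $1/(12n)$ of that mixture. Call this average $\bar\psi$. Its gap is positive for every pair.

Call $x$ *good* if, given $x$, the mean of $\bar\psi$ under randomized response strictly exceeds its mean under each constant output. Suppose the other points had probability at least $\alpha$. Take $\phi$ to be their indicator and $h(x)$ to be the better constant. The gap would then be nonpositive, since a fair bit does no better than the better constant. So the points that are not good have probability less than $\alpha$.

Fix a good $x$, and put
$$u_y=\bar\psi(x,y,y)-\bar\psi(x,y,1-y),\qquad v_1=\eta(x)u_1,\qquad v_0=(1-\eta(x))u_0 .$$
Relative to always releasing the wrong label, the two constants gain $v_0$ and $v_1$. Randomized response gains $(v_0+v_1)e^{\epsilon_0}/(1+e^{\epsilon_0})$. Goodness therefore means that $e^{\epsilon_0}v_0>v_1$ and $e^{\epsilon_0}v_1>v_0$.

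These inequalities force $v_0,v_1>0$ and $|\log(v_1/v_0)|<\epsilon_0$. For $q(x)=u_0/(u_0+u_1)$, we have $\log(v_1/v_0)=\operatorname{logit}\eta(x)-\operatorname{logit}q(x)$. The ratio defining $q$ is computed from four evaluations of $\bar\psi$, which gives the size bound. ∎
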